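# A fourth-root minimax signal threshold for variable selection in fixed-design Tobit models with detection probabilities bounded below

Claude

*Autonomous unpublished manuscript*

When responses below a detection limit are censored, how large must the nonzero regression coefficients be for their positions to be identified? We study the Tobit model with normal errors, $n$ observations, $p$ covariates and at most $k$ nonzero coefficients. Suppose that the fixed design satisfies a restricted eigenvalue condition, that each response is detected with probability bounded away from zero, and that the error variance $\sigma^2$ is known. We show that an iterated adaptive LASSO, applied to transformed responses, selects the true model once the nonzero coefficients exceed $\sigma k^{1/4+o(1)}\sqrt{\log p/n}$. No irrepresentable condition, leverage bound or further restriction on $k$ is needed. No method achieves a smaller exponent than $1/4$ over this class, even for orthogonal designs. If the detection assumption is replaced by an eigenvalue condition on the information matrix, every exponent below $1/2$ fails for some well-conditioned designs. The upper bound extends to a variance known only within a constant factor, under an additional logarithmic restriction on the sparsity.

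Keywords and phrases: Adaptive LASSO, Detection limit, High-dimensional Tobit model, Minimax lower bound, Wiener–Hopf factorization.

## 1. INTRODUCTION

Many assays report a value only when it exceeds a detection limit. In the HIV study of Chen et al. [1], about a third of the neutralization titers were undetected, and there were more covariates than patients. Discarding such responses, or replacing them by the limit, biases a regression. The Tobit model [2] describes the censoring explicitly. Our concern is how much signal is needed to find the relevant covariates in this model.

Chen et al. [1] combined the Tobit likelihood with the adaptive LASSO [3]. Following the linear theory of Huang, Ma and Zhang [4], they stated selection consistency and an oracle property for fixed designs under an adaptive irrepresentable condition. Their initial estimator requires partial orthogonality. It also requires the marginal coefficients of the $k$ relevant covariates to be of larger order than $\sqrt{k\log(p-k)/n}$. Their proof evaluates the imputed responses in the optimality conditions at the true parameter rather than at the estimate, so we do not rely on their theorems.

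Jacobson and Zou [5] proved a strong oracle property for a folded concave Tobit estimator started at the LASSO. They require coefficients of order $\sqrt{k\log p/n}$, both $k$ and $\log p$ of smaller order than $n^{1/3}$, and several moment and matrix norm conditions. Yang, Zhu and Lian [6] obtained the corresponding $\ell_2$ rate for sub-Gaussian random designs with $k^2\log(p\vee n)=o(n)$. Iterated reweighting removes the factor $\sqrt k$ in linear models [7], and for other smooth losses under local regularity conditions [8]. Ham, Yu and Jacobson [9] recently applied that strategy to Tobit models with independent, identically distributed observations, bounded covariates and bounded linear predictors.

These results leave open what is possible for a general fixed design and a general sparsity. Let $b_{\min}$ be the smallest absolute nonzero slope. Assume a restricted eigenvalue condition, and assume that each response is detected with probability at least $\Phi(-B)$, where $B$ is a fixed real number. Put

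$$\Lambda(t)=t^{1/4}(\log t)^{1/2}\exp\{\tfrac B2\sqrt{\log t}\}=t^{1/4+o(1)}.\tag{1}$$

We prove the following.

(a) For known $\sigma$, the true model is found by $O(\log k)$ convex programs when
$$b_{\min}\ge C\sigma\,\Lambda(e+k/\log p)\sqrt{\log p/n}$$
(Theorem A.1). There is no other condition on the design, on $k$ or on the size of the coefficients.

(b) For $k\le p\le n$ and $k\to\infty$, there are orthogonal designs on which no method is uniformly consistent at the level $b_{\min}=o\{\sigma\Lambda(k)n^{-1/2}(\log k)^{-5/2}\}$ (Theorem A.2). Thus (a) is sharp up to a factor $(\log p)^3$.

(c) Without the detection assumption, for each $\alpha\in(0,1/2)$, selection can be impossible at the level $\sigma k^{1/2-\alpha}/\sqrt n$. This happens although the information matrix is bounded below by a constant depending only on $\alpha$ and $\sigma$ (Theorem A.3).

(d) If $\sigma$ is known only within a constant factor and $k(\log k)^4\log(p\vee n)=o(n)$ with $k\ge2$, the exponent $1/4$ is still attained (Theorem A.4).

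As an example, take a saturated two-level factorial design, so that $n=p=k$, and let every response be censored with probability at most one percent. Without censoring, $b_{\min}\ge C\sigma\sqrt{\log n/n}$ suffices. By (a) and (b), the threshold with censoring is $\sigma n^{-1/4+o(1)}$.

Several of our tools are borrowed. Regression on synthetic responses goes back at least to Koul, Susarla and Van Ryzin [10], and was combined with the LASSO by Johnson [11]. The reweighting scheme and its contraction argument follow [7, 8]. The duality between nearly unbiased estimators and pairs of indistinguishable priors is developed by Polyanskiy and Wu [12]. Here one explicit function, obtained by the classical Wiener–Hopf technique [13], supplies both the estimator in (a) and the priors in (b).

Section 2 describes the model and the procedure, and Section 3 discusses the scope of the results. The assumptions, theorems and proofs are in the Appendices.

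## 2. MODEL AND METHODS

We observe

$$Y_i=(\eta_i+\sigma\varepsilon_i)_+,\qquad \eta_i=x_i^{\mathrm T}\beta,\qquad i=1,\dots,n,\tag{2}$$

where $y_+=\max(y,0)$ and the $\varepsilon_i$ are independent standard normal variables. Their density and distribution function are $\phi$ and $\Phi$. The fixed $n\times p$ matrix $X$ has rows $x_i^{\mathrm T}$ and columns $X_j$, with $X_1=\mathbf 1$ and $p\ge3$. Let
$$S=\{1\}\cup\{j:\beta_j\ne0\},\qquad |S|\le k,\qquad b_{\min}=\min_{j\in S\setminus\{1\}}|\beta_j|.$$
In this section $\sigma$ is known. We divide the responses by $\sigma$, so that $\sigma=1$, and multiply the final estimate by $\sigma$.

### 2.1 Penalized estimation

Let $Z\in\mathbb R^n$ be a response vector. Let $\psi$ be a continuous link function whose slopes are all at least $\rho\in(0,1]$, and let $\Psi'=\psi$. Starting from $b^{(0)}=0$, compute

$$b^{(l)}\in\arg\min_b\Big[\frac1n\sum_{i=1}^n\{\Psi(x_i^{\mathrm T}b)-Z_ix_i^{\mathrm T}b\}+\lambda\sum_{j=2}^p I(|b_j^{(l-1)}|<\tau)\,|b_j|\Big]\tag{3}$$

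for $l=1,\dots,\lceil\log k\rceil+2$. The minimum is attained, because the objective is a coercive function of $Xb$ and the penalized coordinates. Any minimizer may be used. Denote the last iterate by $\mathrm{AL}(Z,\psi,\lambda,\tau)$.

We next define the transformation of the responses. For $R\ge1$ put $c=1/R$ and $A=B+3c$. For complex $z\notin[-R,R]$ let

$$U(z)=\frac1{4\pi i}\int_{-R}^R\frac{s^2-R^2}{s-z}\,ds,\qquad V(z)=z-\sqrt{z^2-R^2},$$

where the root is asymptotic to $z$ at infinity. For $\operatorname{Im}z>0$ let

$$H(z)=u(z)\exp\{U(z)-iAV(z)/2\},\qquad u(z)=\Big(\frac{e^{icz}-1}{icz}\Big)^2 .$$

Define $\nu=\nu_{B,R}$ by its Fourier transform,

$$\int e^{i\omega x}\nu(x)\,dx=H(\omega+ic)/H(ic).\tag{4}$$

The transformation $g$ and its bias $\gamma$ are

$$g(y)=\int_0^\infty(y-x)_+\,\nu(x)\,dx,\qquad \gamma(x)=Eg(x+\varepsilon_1)-x.\tag{5}$$

Since $g$ vanishes on $(-\infty,0]$, we have $g(Y_i)=g(\eta_i+\varepsilon_i)$ whether or not $Y_i$ is detected.

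### 2.2 Tuning parameter selection

Put $t=e^{R^2}$ and $M=C_B\Lambda(t)$, with $C_B$ the constant of Lemma A.1. That lemma shows that $g$ is $M$-Lipschitz and that $\gamma$ is $Mt^{-1/2}$-Lipschitz on $[-B,\infty)$. A larger $t$ therefore gives more noise and a flatter bias. Our initial fit of $\eta$ has Euclidean error of order $\sqrt{k+\log p}$, and the two effects balance at

$$t=e+k/\log p,\qquad R=\sqrt{\log t}.$$

Let $\rho_0=\Phi(-B)$, and let $\kappa$ be the restricted eigenvalue in Condition (A1) below. We take

$$\lambda_0=4\sqrt{\frac{\log p}n},\quad \tau_0=\frac{4\lambda_0}{\rho_0\kappa},\qquad \lambda_1=\frac{10M}{\rho_0\sqrt\kappa}\sqrt{\frac{\log p}n},\quad \tau_1=\frac{4\lambda_1}\kappa .$$

### 2.3 Implementation algorithm

Let $\psi_0(x)=E(x+\varepsilon_1)_+$ for $x\ge-B$. Its slope there is $\Phi(x)\ge\rho_0$. Continue it linearly with slope $\rho_0$ for $x<-B$.

1. Compute the initial estimator $\widetilde\beta=\mathrm{AL}(Y,\psi_0,\lambda_0,\tau_0)$.
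2. Form $Z_i=g(Y_i)-\gamma\{\max(x_i^{\mathrm T}\widetilde\beta,-B)\}$.
3. Compute $\widehat\beta=\mathrm{AL}(Z,\mathrm{id},\lambda_1,\tau_1)$, and set $\widehat S=\{1\}\cup\{j:\widehat\beta_j\neq0\}$.

Step 3 consists of ordinary weighted LASSO fits. All three steps use the whole sample.

## 3. DISCUSSION

With normal errors, a restricted eigenvalue condition and detection probabilities bounded below, a detection limit multiplies the worst-case signal requirement by $k^{1/4+o(1)}$, up to logarithms. When $k\le p\le n$ and $p$ is polynomial in $k$, our bounds also identify the second-order factor $\exp\{\frac B2\sqrt{\log k}\}$. A fixed censoring level thus affects this factor but not the exponent.

The optimality is over a class of fixed designs. Smaller signals can suffice on particular designs, and we do not claim to improve the results available for regular random designs. Our hypotheses are also not nested with those of [1, 5]. We drop their irrepresentable, moment and growth conditions, but require a restricted eigenvalue for all sparse directions and a lower bound on each detection probability. Theorem A.3 shows that the latter cannot be exchanged for a bound on the information matrix.

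Our oracle property is equality with an estimator that knows the support, together with a finite-sample bound for each contrast. We do not assert an efficient normal limit for arbitrary $k$. The tuning uses bounds on $k$, $B$ and $\kappa$, the constants are conservative, and we report no numerical study. The exact power of the logarithm remains open.

## APPENDICES

### A.1 Initial statements

Write $\|z\|_n=\|z\|_2/\sqrt n$. Let $X_S$ contain the columns indexed by $S$, and let $P$ be the projection onto their span. For a signed measure $\mu$, $\|\mu\|$ is the total mass of $|\mu|$. The point mass at $x$ is $\delta_x$, and $\phi_s$ is the $N(0,s^2)$ density. The constant $C$ may change from line to line. It may depend on quantities declared fixed, but not on $n$, $p$, $k$ or $R$. We take $\sigma=1$ in all proofs before Section A.5.

We use two concentration inequalities.

(F1) If $f$ is $L$-Lipschitz and $\varepsilon$ is a standard normal vector, then $E\exp[s\{f(\varepsilon)-Ef(\varepsilon)\}]\le\exp(s^2L^2/2)$ for all real $s$ [14, Chapter 5].

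(F2) Suppose $E\exp(a^{\mathrm T}\xi)\le\exp(\|a\|_2^2/2)$ for all $a$, and $P$ is an orthogonal projection of rank at most $k$. Then $\Pr(\|P\xi\|_2^2>k+2\sqrt{kx}+2x)\le e^{-x}$ for $x>0$ [15].

### A.2 Assumptions

(A1) $\|X_j\|_n\le1$ for all $j$, and for some $\kappa\in(0,1]$,
$$\|Xv\|_n^2\ge\kappa\|v\|_2^2\quad\text{whenever}\quad\|v\|_1\le6\sqrt k\,\|v\|_2 .$$

(A2) $\eta_i\ge-B\sigma$ for all $i$. Equivalently, $\Pr(Y_i>0)\ge\rho_0=\Phi(-B)$.

Remark: Condition (A1) is the strong restricted eigenvalue condition of [16]. It concerns $X$ alone, and an orthogonal design satisfies it even with $k=n$. Condition (A2) places no upper bound on the $\eta_i$, and $B$ may be negative.

### A.3 Preliminary lemmas

**Lemma A.1.** *There is an absolute constant $C_0$ with the following property. Let $B\in\mathbb R$, $R\ge1$, $C_B=C_0e^{C_0B^2}$ and $M=C_BRe^{R^2/4+BR/2}$. The function $\nu$ in (4) is real, vanishes on $(-\infty,0)$ and has integral one. Moreover,*

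$$\int_0^\infty e^{2x/R}\nu(x)^2dx\le\frac{M^2}R,\qquad \int_{-B}^\infty e^{2y/R}(\nu*\phi)(y)^2dy\le\frac{M^2e^{-R^2}}R,\tag{A.1}$$

$$\|\nu\|_1\le M,\qquad \int_{-B}^\infty|\nu*\phi|\le Me^{-R^2/2},\qquad \sup_{y\ge-B}|(\nu*\phi)(y)|\le Me^{-R^2/2}.\tag{A.2}$$

*Consequently $g$ is $M$-Lipschitz, $|\gamma''|\le M$ everywhere, and $|\gamma'|,|\gamma''|\le Me^{-R^2/2}$ on $[-B,\infty)$.*

*Proof.* The function $U$ is the Cauchy integral of the compactly supported Lipschitz function $q(s)=\min(s^2-R^2,0)/2$. It is therefore bounded and has continuous boundary values $U_\pm$ from above and below. Plemelj's formulas give $U_+-U_-=q$ and $\operatorname{Re}U_\pm=\pm q/2$. We also have $|V|\le R$. On the real axis, $V$ is real for $|\omega|\ge R$, while $V_\pm(\omega)=\omega\mp ir$ for $|\omega|<R$, where $r=\sqrt{R^2-\omega^2}$.

Put $F_+=\exp(U-iAV/2)$ in the upper half-plane and $F_-=\exp(U+iAV/2)$ in the lower half-plane. Both are bounded and analytic. For $|\omega|\ge R$ we have $|F_\pm(\omega)|=1$. For $|\omega|<R$,

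$$|F_+(\omega)|=e^{-r^2/4-Ar/2}\le e^{A^2/4},\qquad F_+(\omega)e^{-\omega^2/2}=e^{-R^2/2}e^{-iA\omega}F_-(\omega).\tag{A.3}$$

The function $u$ is the Fourier transform of a triangular density on $[0,2c]$. On the real axis $|u|\le1$ and $\int|u|=2\pi R$. By the Paley–Wiener theorem, $H=uF_+$ is the transform of a function $h$ supported on $[0,\infty)$, and $\|h\|_2^2\le Re^{A^2/2}$. This function is real because $H(-\bar z)=\overline{H(z)}$.

Likewise, $e^{-2icz}u(z)F_-(z)$ belongs to the Hardy space $H^2$ of the lower half-plane. Hence $e^{-R^2/2}e^{-iA\omega}uF_-$ is the transform of a function $h_-$ supported on $(-\infty,2c-A]=(-\infty,-B-c]$.

By (A.3), the transform of $f=h*\phi-h_-$ vanishes on $(-R,R)$. Elsewhere its modulus is at most $2e^{-R^2/2}|u|$. Thus $f$ has a continuous version, and

$$\|f\|_2^2\le4Re^{-R^2},\qquad\|f\|_\infty\le2Re^{-R^2/2},\qquad h*\phi=f\ \text{ on }[-B-c,\infty).\tag{A.4}$$

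We now bound the normalizing constant. We have $u(ic)\ge1/4$ and
$$U(ic)=\frac1{2\pi}\int\frac{c\,q(s)}{s^2+c^2}\,ds\ge-\frac{R^2}4.$$
Also $V(ic)=-iR'$ with $R-1\le R'\le R$. Since $AR=BR+3$,

$$0<1/H(ic)\le4e^{(3+|A|)/2}\,e^{R^2/4+BR/2}.\tag{A.5}$$

Definition (4) says that $\nu(x)=e^{-cx}h(x)/H(ic)$, so $\int\nu=1$. Completing the square gives

$$(\nu*\phi)(y)=e^{-cy+c^2/2}\,(h*\phi)(y-c)/H(ic).$$

Together with (A.4), (A.5) and the bound on $\|h\|_2$, this proves (A.1) and the last inequality in (A.2). The other two follow by Cauchy–Schwarz after enlarging $C_0$. Finally, $g'(y)=\int_{-\infty}^y\nu$, $\gamma'(x)=-\int_x^\infty\nu*\phi$ and $\gamma''=\nu*\phi$. □

The next lemma is a version of the contraction argument in [7, 8].

**Lemma A.2.** *Assume (A1), and let $\tau=4\lambda/(\rho\kappa)$. Let $b^*$ be supported in $S$, with $|b_j^*|\ge2\tau$ for $j\in S\setminus\{1\}$. Put $z=Z-\psi(Xb^*)$ and $a=\|Pz\|_n$. Suppose that*
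$$a\le\lambda\sqrt k,\qquad\|X^{\mathrm T}(I-P)z\|_\infty\le n\lambda/2 .$$
*Then $v=\mathrm{AL}(Z,\psi,\lambda,\tau)-b^*$ satisfies $\sqrt\kappa\|v\|_2\le\|Xv\|_n\le2a/(\rho\sqrt\kappa)$.*

*Proof.* Consider one step of (3), and let $v$ be its solution minus $b^*$. Let $T$ be the set of penalized indices in $S$, and $F$ the set of unpenalized indices outside $S$. Put $N=|T|+|F|$. Suppose $N\le k$, as is true in the first step. The optimality condition and the lower bound on the slopes of $\psi$ give
$$\rho\|Xv\|_n^2\le z^{\mathrm T}Xv/n+\lambda\|v_T\|_1-\lambda\|v_{(S\cup F)^c}\|_1 .$$
Since $(I-P)X_S=0$, we have $z^{\mathrm T}Xv/n\le a\|Xv\|_n+\frac\lambda2\|v_{S^c}\|_1$. Therefore

$$\rho\|Xv\|_n^2+\tfrac\lambda2\|v_{(S\cup F)^c}\|_1\le a\|Xv\|_n+\lambda\sqrt N\|v\|_2 .\tag{A.6}$$

If $\|Xv\|_n<\sqrt\kappa\|v\|_2$, then (A.6) gives $\|v\|_1\le(4+\sqrt2)\sqrt k\|v\|_2$, which contradicts (A1). Hence

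$$\sqrt\kappa\|v\|_2\le\|Xv\|_n\le(a+\lambda\sqrt{N/\kappa})/\rho.\tag{A.7}$$

Each index counted by the next value $N'$ of $N$ has $|v_j|\ge\tau$. Thus
$$\sqrt{N'}\le\|v\|_2/\tau\le(a/\lambda+\sqrt N)/4 .$$
In particular $N'\le k$, and the argument can be repeated. In the last step $\sqrt N\le a/(3\lambda)+1/4$. As $N$ is an integer, this implies $\lambda\sqrt N\le a$. Now apply (A.7). □

The last two lemmas serve the lower bounds. Fix a matrix $D$ with $d$ columns. For a signed measure $\mu$ on $\mathbb R^d$, let $K\mu$ be the mixture over $\mu$ of the laws of $(D\theta+\varepsilon)_+$, where $\varepsilon$ is a standard normal vector.

**Lemma A.3.** *Let $m\to\infty$ through even integers. Let $\pi$ be a probability measure and $\mu$ a signed measure, both depending on $m$, with $|\mu|\le\pi$ and $\mu(\mathbb R^d)=0$. Suppose that, for a fixed $\theta_0$,*
$$\int\|\theta-\theta_0\|_2^2\,d\pi\to0,\qquad \|(K\pi\pm K\mu)^{\otimes m/2}-(K\pi)^{\otimes m/2}\|\to0 .$$
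*Put $\bar\theta=\int\theta\,d\pi$ and $\Delta=\int\theta\,d\mu$. For $h=0,1$ there are random vectors $\theta_1^h,\dots,\theta_m^h$, independent of the errors, such that:*

1. *the averages of their first and second halves are exactly $\bar\theta+h\Delta$ and $\bar\theta-h\Delta$;*
2. *with probability tending to one, all of them lie within $m^{-1/2}$ of the support of $\pi$;*
3. *the total variation distance between the two laws of $\{(D\theta_i^h+\varepsilon_i)_+\}_{i\le m}$ tends to zero.*

*Proof.* Draw the first half independently from $\pi+h\mu$ and the second half from $\pi-h\mu$. These draws have property 3 by assumption. Translate each half by the vector that produces property 1. Since $\pi\pm\mu\le2\pi$, each translation vector has expected squared norm $o(1/m)$. Markov's inequality gives property 2.

The whole mean vector $(D\theta_i^h)_{i\le m}$ moves by a vector of expected squared norm $o(1)$. Since $\|N(a,I)-N(a',I)\|\le\|a-a'\|_2$, property 3 is preserved. □

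**Lemma A.4.** *Let $x\in\mathbb R$, $T\ne0$, and let $J\ge2$ be an integer. There is a signed measure $\nu_x$, supported between $x+T$ and $x+2T$, with total mass one and first moment $x$, such that*
$$\|\nu_x\|\le11^J,\qquad\|(\nu_x-\delta_x)*\phi_s\|_1\le\Big(\frac{4|T|}{s\sqrt J}\Big)^J\quad(s>0).$$
*For given $T$ and $J$, the measures $\nu_x$ are translates of one another.*

*Proof.* Give the nodes $x+T(1+j/J)$, $1\le j\le J$, their Lagrange weights for evaluation at $x$. These weights reproduce polynomials of degree less than $J$, and
$$\|\nu_x\|\le\sum_{j=1}^J\frac{(2J)^{J-1}}{(j-1)!(J-j)!}\le(4e)^J\le11^J .$$
The Hermite polynomial of degree $J$ has second moment $J!$, so $\|\phi_s^{(J)}\|_1\le s^{-J}\sqrt{J!}$. For $|f|\le1$, the interpolation error of $f*\phi_s$ at $x$ is therefore at most $(2|T|/s)^J/\sqrt{J!}$. Use $J!\ge(J/e)^J$ and take the supremum over $f$. □

### A.4 Statistical properties of the proposed estimators

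**Theorem A.1** (*Consistency in variable selection and oracle property*). *Suppose that (A1) and (A2) hold, that $\sigma$ is known, and that*

$$b_{\min}\ge\frac{90\,\sigma M}{\rho_0\kappa^{3/2}}\sqrt{\frac{\log p}n},\qquad M=C_B\,\Lambda\Big(e+\frac k{\log p}\Big).\tag{A.8}$$

*With probability at least $1-5/p$, the estimator of Section 2.3 satisfies $\operatorname{sgn}\widehat\beta_j=\operatorname{sgn}\beta_j$ for all $j\ge2$. On this event the Tobit maximum likelihood fit on $\widehat S$ equals the oracle fit on $S$, whenever the latter exists. Moreover, for each $a\in\mathbb R^S$ and $x>0$, with probability at least $1-5/p-2e^{-x}$,*

$$|a^{\mathrm T}(\widehat\beta_S-\beta_S)|\le\sigma M\{a^{\mathrm T}(X_S^{\mathrm T}X_S)^{-1}a\}^{1/2}\Big(\sqrt{2x}+\frac{3\sqrt{\log p}}{\rho_0\sqrt\kappa}\Big).\tag{A.9}$$

The number $p$ may be replaced by any larger number in the tuning and in the statement. For fixed $B$ and $\kappa$ and $k=O(\log p)$, condition (A.8) has the uncensored order $\sigma\sqrt{\log p/n}$. Since the dependence on $B$ is explicit, the exponent $1/4$ persists when $|B|=o(\sqrt{\log k})$.

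We say that *selection is impossible* over a sequence of parameter sets if
$$\liminf\ \inf_{\widehat S}\ \sup_\beta\ \Pr\nolimits_\beta(\widehat S\ne S)\ge1/2 .$$
The infimum is over all procedures, and they may use $\sigma$.

**Theorem A.2** (*Optimality*). *Fix $B\in\mathbb R$. Let $k\le p\le n$ with $k\to\infty$, and let $b>0$ satisfy*
$$b=o\Big(\frac{\sigma k^{1/4}\exp\{\frac B2\sqrt{\log k}\}}{\sqrt n\,(\log k)^2}\Big).$$
*There are designs with $X^{\mathrm T}X=nI$ for which selection is impossible over the set of $\beta$ satisfying $|S|\le k$, $b_{\min}\ge b$ and (A2). If $n=p=k$ is a power of two, any Hadamard matrix with first column $\mathbf 1$ is such a design.*

**Theorem A.3** (*Role of the detection condition*). *For each fixed $\alpha\in(0,1/2)$ there is $\kappa>0$ with the following property. Let $k\to\infty$ and $n\ge6k$. There are designs with at most $k$ columns, satisfying (A1), for which selection is impossible over the set of $\beta$ such that*

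$$b_{\min}\ge\frac{\sigma k^{1/2-\alpha}}{\sqrt n},\qquad\frac1n\sum_{i:\eta_i\ge0}x_ix_i^{\mathrm T}\succeq\kappa I .\tag{A.10}$$

The rows in (A.10) are detected with probability at least $1/2$. Hence the Fisher information for $\beta$, divided by $n$, is at least $\kappa I/(2\sigma^2)$.

*Proof of Theorem A.1.* By (A2), $\xi^0=Y-\psi_0(\eta)$ has independent centered coordinates. Each is a 1-Lipschitz function of $\varepsilon_i$. By (F1) and (F2), with probability at least $1-3/p$,
$$\|X^{\mathrm T}(I-P)\xi^0\|_\infty\le2\sqrt{n\log p}=n\lambda_0/2,\qquad\|P\xi^0\|_2^2\le2k+3\log p .$$
The last bound is at most $2t\log p$ and at most $nk\lambda_0^2$. Since $M\ge\|\nu\|_1\ge1$, condition (A.8) gives $b_{\min}\ge2\tau_0$. Lemma A.2 with $b^*=\beta$ now yields
$$\|X(\widetilde\beta-\beta)\|_2\le\frac{3\sqrt{t\log p}}{\rho_0\sqrt\kappa}.$$

By (5), $Z=X\beta+\xi+r$, where
$$\xi_i=g(Y_i)-Eg(Y_i),\qquad r_i=\gamma(\eta_i)-\gamma\{\max(x_i^{\mathrm T}\widetilde\beta,-B)\}.$$
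The $\xi_i$ are independent, centered, $M$-Lipschitz functions of the $\varepsilon_i$. The vector $r$ depends on the whole sample, but we need only its length. By Lemma A.1 and (A2),

$$\|r\|_2\le Mt^{-1/2}\|X(\widetilde\beta-\beta)\|_2\le\frac{3M\sqrt{\log p}}{\rho_0\sqrt\kappa}.\tag{A.11}$$

For $j\notin S$ let $w_j=(I-P)X_j$, so that $\|w_j\|_2\le\sqrt n$. For $j\in S$ let $w_j$ be the corresponding column of $X_S(X_S^{\mathrm T}X_S)^{-1}$. Then $\|w_j\|_2\le(n\kappa)^{-1/2}$ by (A1). By (F1), outside an event of probability $2/p$, we have $|w_j^{\mathrm T}\xi|\le2M\sqrt{\log p}\,\|w_j\|_2$ for all $j$. With (A.11), this gives

$$|w_j^{\mathrm T}(\xi+r)|\le\tfrac12\sqrt n\,\lambda_1\|w_j\|_2,\qquad 1\le j\le p.\tag{A.12}$$

Let $b^*$ be the least squares fit of $Z$ on $X_S$, extended by zeros. By (A.12),
$$\|b^*-\beta\|_\infty\le\frac{\lambda_1}{2\sqrt\kappa},\qquad\|X^{\mathrm T}(Z-Xb^*)\|_\infty\le\frac{n\lambda_1}2 .$$
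Condition (A.8) says that $b_{\min}\ge9\lambda_1/\kappa$. So for $j\in S\setminus\{1\}$, $b_j^*$ has the sign of $\beta_j$ and $|b_j^*|\ge2\tau_1$. Since $P(Z-Xb^*)=0$, Lemma A.2 applies with $a=0$ and gives $\widehat\beta=b^*$. This proves the assertions about selection.

Finally, $a^{\mathrm T}(b_S^*-\beta_S)=w^{\mathrm T}(\xi+r)$ with $w=X_S(X_S^{\mathrm T}X_S)^{-1}a$. Thus (A.9) follows from (F1) and (A.11). □

*Proof of Theorem A.2.* Let $N$ be the largest power of two not exceeding $k$. Put $m=N/4$, $R=\sqrt{\log k}$ and $c=1/R$. Let $\alpha=\alpha_k>0$ tend to zero at a rate chosen below.

*The priors.* Apply Lemma A.1 with $-B+2c$ in place of $B$. Call the resulting function $\nu$ and its constant $M'$, so that $M'\le CRe^{R^2/4-BR/2}$. Let $\mu$ have density
$$\frac\alpha{R^2M'}\{\nu(x+B-2c)-\nu(x+B-c)\}.$$
It is supported on $[-B+c,\infty)$ and has total mass zero. Its first moment is

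$$\Delta=\frac\alpha{R^3M'}\ge\frac{\alpha\,k^{-1/4}e^{BR/2}}{CR^4}.\tag{A.13}$$

For $y\ge0$, both arguments of $\nu*\phi$ that occur in $(\mu*\phi)(y)$ are at least $B-2c$, so (A.1) applies to them. Using Cauchy–Schwarz and $(1+y)^4\le CR^4e^{2y/R}$, we obtain

$$\int(1+x^2)\,d|\mu|\le C\alpha,\qquad\int_0^\infty(1+y)^4(\mu*\phi)(y)^2\,dy\le C\alpha^2/k.\tag{A.14}$$

Put $\theta_0=1-B$. Let $\pi_*$ have density $3(1+x-\theta_0)^{-4}$ on $[\theta_0,\infty)$, and set
$$\pi=|\mu|+\alpha\pi_*+(1-\alpha-\|\mu\|)\delta_{\theta_0}.$$
For large $k$ this is a probability measure on $[-B+c,\infty)$, and $\int(x-\theta_0)^2d\pi\le C\alpha$.

Take $D=1$. On $(0,\infty)$ the density of $K\pi$ is at least $\alpha(1+y)^{-4}/C$, and its atom at zero is at least $1/C$. The measure $K\mu$ has density $\mu*\phi$ on $(0,\infty)$ and the atom $-\int_0^\infty\mu*\phi$ at zero. By (A.14) and Cauchy–Schwarz,
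$$\chi^2(K\pi\pm K\mu,\,K\pi)\le C\alpha/k .$$
The divergence between the $m/2$-fold products is at most $(1+C\alpha/k)^{m/2}-1$, which tends to zero. Thus Lemma A.3 applies. As $m^{-1/2}\le c$ for large $k$, all $\theta_i^h$ are at least $-B$ with probability tending to one.

*The design.* Let $W$ be an $N\times N$ Hadamard matrix with first column $\mathbf 1$. For $2\le j\le N$, let $X_j$ be $\sqrt{n/N}\,W_j$ followed by $n-N$ zeros. Complete these columns and $X_1=\mathbf 1$ to a design with $X^{\mathrm T}X=nI$. The first $N$ columns span exactly those vectors $\eta$ whose last $n-N$ entries equal the average of the first $N$. For such a vector,
$$\beta_j=(nN)^{-1/2}\sum_{i\le N}W_{ij}\eta_i,\qquad2\le j\le N .$$

Choose sets $I_+$ and $I_-$ of $m/2$ rows each, on which $W_2$ equals $1$ and $-1$ respectively. Let $I_0$ contain the other $3N/4$ rows of $W$. The restriction of $W_2$ to $I_0$ sums to zero. For $j\ge3$, $W_j$ agrees with $W_2$ in exactly $N/2$ rows, so their restrictions to $I_0$ are not proportional. A small generic perturbation of $\mathbf 1$ within the hyperplane orthogonal to $W_2$ therefore gives a positive vector $w$ on $I_0$ that is orthogonal to $W_2$ and to no $W_j$ with $j\ge3$.

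Under hypothesis $h$, put the two halves of $(\theta_i^h)$ in the entries of $\eta$ indexed by $I_+$ and $I_-$. Put $Lw$ on $I_0$, and complete $\eta$ as above. By property 1 of Lemma A.3, all entries outside $I_+\cup I_-$ are nonrandom and do not depend on $h$. Hence the total variation distance between the two laws of $Y$ tends to zero. Also
$$\beta_2=\tfrac12h\Delta\sqrt{m/n}.$$
By (A.13), this is at least $b$ for $h=1$ if $\alpha$ tends to zero slowly enough.

Choose $L$, depending on $n$, so large that the nonrandom entries of $\eta$ are at least $-B$, and that $|\beta_j|\ge b$ for all $3\le j\le N$ with probability at least $1-1/k$ under both hypotheses. Both priors then give probability $1-o(1)$ to the stated parameter set. The index 2 belongs to $S$ exactly when $h=1$. The two average error probabilities of any procedure therefore sum to at least $1-o(1)$. □

*Proof of Theorem A.3.* Put $\ell=\log k$. We choose constants $c_0$, $d$ and $s$, in this order, depending only on $\alpha$. Let $x_0=-c_0\sqrt\ell$ and $x\in\{x_0,x_0-1\}$. All statements below are for large $k$.

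*Two extrapolations.* Let $\nu_x^+$ be the measure of Lemma A.4 with $T=2c_0\sqrt\ell$ and $J=\lceil\alpha\ell/10\rceil$. It is supported in $[1,\infty)$. For a sufficiently small $c_0\in(0,1)$,
$$\|\nu_x^+\|\le11k^{\alpha/4},\qquad\|(\nu_x^+-\delta_x)*\phi_{1/\sqrt2}\|_1\le k^{-3}.$$
Put $d=\lceil8/c_0^2\rceil$. Let $\nu_x^-$ be the measure with $T=-3\sqrt\ell$ and $J=\lceil\alpha\ell/(10d)\rceil$. It is supported in $(-\infty,-3\sqrt\ell]$. For a sufficiently large $s\ge1$,
$$\|\nu_x^-\|\le11k^{\alpha/(4d)},\qquad\|(\nu_x^--\delta_x)*\phi_s\|_1\le k^{-3}.$$

Consider the experiment that reports $((\theta_j+\varepsilon_j)_+,\ \theta_j+s\varepsilon_j')$ for each coordinate $\theta_j$, with independent standard normal errors. Let $\|\mu\|_*$ be the total variation norm of the mixture of its laws over $\mu$. This seminorm is at most $\|\mu\|$ and is multiplicative on product measures.

Before censoring, each pair has a sufficient statistic with law $N(\theta_j,s^2/(1+s^2))$, and this variance is at least $1/2$. Hence $\|\nu_x^+-\delta_x\|_*\le k^{-3}$. Replacing the first member of the pair by zero shows that
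$$\|\nu_x^--\delta_x\|_*\le k^{-3}+2\Phi(x)+2\|\nu_x^-\|\Phi(-3\sqrt\ell)\le2k^{-c_0^2/2}.$$

*The priors.* On $\mathbb R^d$ define
$$\Gamma_x=\sum_{j=1}^d(\nu_x^--\delta_x)^{\otimes(j-1)}\otimes\nu_x^+\otimes(\nu_x^-)^{\otimes(d-j)} .$$
It has total mass one, $\int\theta_1\,d\Gamma_x=x$ and $\|\Gamma_x\|\le Ck^{\alpha/2}$. On its support, $\max_j\theta_j\ge1$ and $\|\theta\|_2\le C\sqrt\ell$. If $\nu_x^+$ is replaced by $\delta_x$, the sum telescopes to $(\nu_x^-)^{\otimes d}-(\nu_x^--\delta_x)^{\otimes d}$. Consequently

$$\|\Gamma_x-(\nu_x^-)^{\otimes d}\|_*\le2^dk^{-4}+Ck^{\alpha/4-3}\le Ck^{-2}.\tag{A.15}$$

Let $\Pi=I-\mathbf 1\mathbf 1^{\mathrm T}/d$. Let $D$ be the $3d\times d$ matrix obtained by stacking $I$, $\Pi/(2s)$ and $-\Pi/(2s)$. The observation $(D\theta+\varepsilon)_+$ can be simulated from the preceding experiment. Indeed, applying the last two blocks of $D$ to $\theta+s\varepsilon'$ gives the required mean and a covariance at most $I/2$. It remains to add independent normal noise and censor. Thus $\|K\mu\|\le\|\mu\|_*$ for every $\mu$.

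The measures $(\nu_{x_0}^-)^{\otimes d}$ and $(\nu_{x_0-1}^-)^{\otimes d}$ differ by a translation along $\mathbf 1$, which leaves $\Pi\theta$ unchanged. On their supports, the first $d$ responses all vanish except with probability at most $dk^{-4}$. Their images under $K$ therefore differ by at most $Ck^{\alpha/4-4}$. Put
$$\mu=k^{-3\alpha/4}(\Gamma_{x_0}-\Gamma_{x_0-1}),\qquad\pi=|\mu|+(1-\|\mu\|)\delta_{\mathbf 1}.$$
Then $\mu$ has total mass zero and $\|\mu\|\to0$. Using (A.15),
$$\|K\mu\|\le Ck^{-2},\qquad\int\theta_1\,d\mu=k^{-3\alpha/4},\qquad\int\|\theta-\mathbf 1\|_2^2\,d\pi\le C\ell k^{-\alpha/4}.$$
Lemma A.3 applies, with $m$ the largest even integer such that $md+2\le k$.

*The design.* View $\mathbb R^{md+1}$ as $m$ blocks of length $d$ and one last coordinate. Let $O$ be an orthogonal matrix whose first column is zero except at the first coordinate of each block. There it equals $m^{-1/2}$ for the first half of the blocks and $-m^{-1/2}$ for the second half. Choose all other columns to have a nonzero last entry.

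Let the columns of $X$ after the intercept be those of
$$\tfrac12\sqrt n\,\operatorname{diag}(D,\dots,D,1)\,O,$$
padded with zeros to length $n$. At least $n/2$ rows are padding. The operator norm of $D$ is less than 2, so $\|X_j\|_n\le1$.

Under hypothesis $h$, take $\beta_1=0$ and let the other coefficients be $2n^{-1/2}O^{\mathrm T}(\theta_1^h,\dots,\theta_m^h,L)$. Then
$$\eta=(D\theta_1^h,\dots,D\theta_m^h,L,0,\dots,0),\qquad\beta_2=2h\sqrt{m/n}\,k^{-3\alpha/4}.$$
The total variation distance between the two laws of $Y$ tends to zero. For $L$ large enough, the first condition in (A.10) holds with probability tending to one.

By property 2 of Lemma A.3, with probability tending to one each $\theta_i^h$ has a nonnegative coordinate, say the $j$th. Also, of each pair of opposite rows of $D$, at least one has a nonnegative mean. The rows of that block with nonnegative means thus give a quadratic form at least
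$$v_j^2+\|\Pi v\|_2^2/(4s^2)\ge\|v\|_2^2/C .$$
Write a coefficient direction as $(v_1,w)$, with $v_1$ the intercept, and use $(a+b)^2\ge b^2/2-a^2$. The unpadded rows contribute at least $\|w\|_2^2/C-v_1^2/2$ to the quadratic form in (A.10). The padding rows contribute at least $v_1^2/2$. The form is therefore at least $\max(\|w\|_2^2/C,\,v_1^2/2)$. This proves the second condition in (A.10), and with it (A1), for a constant $\kappa$ depending only on $\alpha$. The conclusion follows as for Theorem A.2. □

### A.5 Consistency when the error variance is unknown

**Theorem A.4.** *Fix $B$, $\kappa$ and $\bar\sigma\ge1$. Suppose that (A1) and (A2) hold, and that $\sigma$ is known only to lie in $[1,\bar\sigma]$. Put $q=\max(n,p)$ and $\zeta=\sqrt{k\log q/n}$, and assume that $\zeta\log^2(e+k)\to0$. There are a constant $C$ and an estimator, computed from $O(n)$ convex programs, that recovers the signs of $\beta_2,\dots,\beta_p$ with probability tending to one whenever*
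$$b_{\min}\ge C\Lambda(e+k)\sqrt{\log q/n}.$$

*Proof of Theorem A.4.* *Initial fits.* Let $s$ range over the points $1+j/n$ in $[1,\bar\sigma]$. Let $\psi_s(x)=E(x+s\varepsilon_1)_+$ for $x\ge-|B|\bar\sigma$, continued linearly below that point. Its slopes are at least $\rho=\Phi(-|B|\bar\sigma)$, and $|\psi_s(\eta_i)-EY_i|\le|s-\sigma|$.

Let $\widetilde\beta_s$ be the first iterate of (3) with response $Y$, link $\psi_s$ and $\lambda=L\sqrt{\log q/n}$. The constant $L\ge4\bar\sigma$ is chosen below, and until then $C$ does not depend on it.

By (F1), $\|X^{\mathrm T}(Y-EY)\|_\infty\le n\lambda/2$ with probability tending to one. On this event the optimality condition gives, for $v=\widetilde\beta_s-\beta$,
$$\rho\|Xv\|_n^2+\tfrac\lambda2\|v\|_1\le|s-\sigma|\,\|Xv\|_n+2\lambda\|v_S\|_1 .$$
By (A1), $\|v_S\|_1\le\sqrt k\|v\|_2\le\|v\|_1/6+\sqrt{k/\kappa}\,\|Xv\|_n$. With $d_s=|s-\sigma|+L\zeta$, it follows that $v$ belongs to
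$$\mathcal V_s=\{v:\|Xv\|_n\le Cd_s,\ \lambda\|v\|_1\le Cd_s^2\}.$$

*Estimation of $\sigma$.* We use the continuous ranked probability score [17],
$$Q(y,x,s)=\int_0^\infty\Big\{\Phi\Big(\frac{u-x}s\Big)-I(y\le u)\Big\}^2du .$$
Let $\widehat s$ minimize $\sum_iQ(Y_i,x_i^{\mathrm T}\widetilde\beta_s,s)$ over the grid. Put $f_i(v)=Q(Y_i,\eta_i+x_i^{\mathrm T}v,s)-Q(Y_i,\eta_i,\sigma)$. Then
$$Ef_i(v)=\int_0^\infty\Big\{\Phi\Big(\frac{u-\eta_i-x_i^{\mathrm T}v}s\Big)-\Phi\Big(\frac{u-\eta_i}\sigma\Big)\Big\}^2du,$$
and

$$(s-\sigma)^2/C\le Ef_i(v)\le C\{(x_i^{\mathrm T}v)^2+(s-\sigma)^2\}.\tag{A.16}$$

The upper bound holds because the derivatives of $\Phi\{(\cdot-x)/s\}$ in $x$ and $s$ are bounded in $L^2(\mathbb R)$. For the lower bound, restrict $u-\eta_i$ to $[|B|\bar\sigma,|B|\bar\sigma+1]$. There the second argument of $\Phi$ is bounded. The difference of the two arguments is affine in $u$ with slope $1/s-1/\sigma$, so its modulus is at least $|s-\sigma|/(4\bar\sigma^2)$ on half of the interval.

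Let $G_s=\sup_{v\in\mathcal V_s}|n^{-1}\sum_i\{f_i(v)-Ef_i(v)\}|$. We have $|\partial_xQ|\le2$ and $\partial_yQ=2\Phi\{(y-x)/s\}-1$. The latter shows that $f_i(v)$ is $C(|x_i^{\mathrm T}v|+|s-\sigma|)$-Lipschitz in $\varepsilon_i$. So $G_s$ is $Cd_s/\sqrt n$-Lipschitz in $\varepsilon$.

Bound the term with $v=0$ by its variance, and apply symmetrization and the contraction inequality [14, Chapter 11] to $f_i(v)-f_i(0)$. This gives
$$EG_s\le Cd_s/\sqrt n+C(d_s^2/\lambda)\sqrt{\log q/n}.$$
Since $d_s\ge L\sqrt{\log q/n}$, (F1) and a union bound show that $G_s\le Cd_s^2/L$ for all grid points, with probability tending to one. Compare $\widehat s$ with the grid point nearest to $\sigma$ and use (A.16). The result is
$$(\widehat s-\sigma)^2\le CL^2\zeta^2+C(\widehat s-\sigma)^2/L .$$
Now fix $L$ large. For a constant $C_1$, with probability tending to one,

$$|\widehat s-\sigma|+\|X(\widetilde\beta_{\widehat s}-\beta)\|_n\le C_1\zeta.\tag{A.17}$$

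*Selection.* Put $s=\widehat s-C_1\zeta$ and $R^2=\log(e+k)$. Divide the responses and the initial fit $\widetilde\beta_{\widehat s}$ by $s$. Carry out steps 2 and 3 of Section 2.3 with $B+2/R$ in place of $B$, and with $\lambda_1=C_2M\sqrt{\log q/n}$. The constant of Lemma A.1 still satisfies $M\le C\Lambda(e+k)$.

On the event (A.17), $s$ is one of $O(n)$ nonrandom values in $[\sigma-2C_1\zeta,\sigma]$. For each such value, the rescaled errors have variance $1+\omega^2$ with $\omega^2\le C\zeta$. Also $\eta_i'=\eta_i/s\ge-B-1/R$ for large $n$. The mean of $g(Y_i/s)$ is $\eta_i'+E\gamma(\eta_i'+\omega\varepsilon_1)$. By Taylor's formula and Lemma A.1,
$$|E\gamma(\eta_i'+\omega\varepsilon_1)-\gamma(\eta_i')|\le\omega^2M\big[e^{-R^2/2}+E\{\varepsilon_1^2I(\omega\varepsilon_1<-1/R)\}\big]\le C\zeta Me^{-R^2/2}.$$
The last step uses $\omega R^2\to0$.

Hence $Z=X\beta/s+\xi+r$, where $\xi_i=g(Y_i/s)-Eg(Y_i/s)$ and, by (A.17),
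$$\|r\|_2\le CMe^{-R^2/2}\sqrt n\,\zeta\le CM\sqrt{\log q}.$$
For each fixed $s$, the $\xi_i$ are independent, centered and $2M$-Lipschitz in $\varepsilon_i$. A union bound over $j$ and the $O(n)$ values of $s$ gives (A.12) with probability tending to one, provided $C_2$ is large enough. The rest of the proof of Theorem A.1 applies to $\beta/s$. □
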